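# Boundary of horizontal subdifferentials and calmness moduli in Carnot groups

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Hantoute, Parra and Toledo proved that the boundary of the subdifferential of a finite convex function on $\mathbb R^n$ is the upper limit of the subdifferentials at surrounding points. We determine how far this formula extends to continuous horizontally convex functions on an arbitrary Carnot group. Among the sets of approach containing the horizontal directions, it holds for all such functions exactly along those which are tangent to the horizontal plane. Under unrestricted approach in a nonabelian group, the upper limit is always the whole subdifferential, so the formula fails wherever the subdifferential has interior points. We find the largest possible Hausdorff dimension of this exceptional set. More generally, in a group of homogeneous dimension $Q$, the points where the subdifferential has dimension at least $k$ form a set of Hausdorff dimension at most $Q-k$, and this is sharp for every $k$ up to the rank. Consequences are drawn for the calmness of uniquely solvable inequality systems under right-hand-side perturbations.

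**Keywords** Variational analysis · Subdifferential · Carnot group · Horizontal convexity · Singular set · Calmness

## 1 Introduction

We consider a Carnot group $\mathbb G$, identified through the exponential map with its Lie algebra
$$V_1\oplus\cdots\oplus V_\ell,\qquad [V_1,V_j]=V_{j+1},\qquad V_\ell\ne\{0\}=V_{\ell+1}.$$
The product $x\cdot y$ is given by the Baker–Campbell–Hausdorff formula, the identity is $0$, and the inverse of $x=(x_1,\dots,x_\ell)$ is $-x$. The *rank* of $\mathbb G$ is $m:=\dim V_1$, and its *homogeneous dimension* is $Q:=\sum_j j\dim V_j$. We put $\pi x:=x_1$. The *horizontal plane* $V_1$ carries an inner product with norm $|\cdot|$, and $\mathbb G$ carries the Carnot–Carathéodory distance
$$d(x,y):=\inf\Big\{\sum_{i=1}^p|v_i|\ \Big|\ p\in\mathbb N,\ v_i\in V_1,\ y=x\cdot v_1\cdots v_p\Big\}.$$
Hausdorff dimension, denoted by $\dim_{\mathcal H}$, always refers to $d$.

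In this paper, $f:\mathbb G\to\mathbb R$ is called *h-convex* if it is continuous and $t\mapsto f(x\cdot tv)$ is convex on $\mathbb R$ for all $x\in\mathbb G$ and $v\in V_1$. Its *horizontal subdifferential* is
$$\partial_Hf(x):=\{u\in V_1\mid f(x\cdot v)\ge f(x)+\langle u,v\rangle\ \text{ for all } v\in V_1\}.$$
See [8,14] for the origins of these notions. In the abelian case $\ell=1$ they are the usual ones of convex analysis, and [7, Theorem 3.1] states that
$$\operatorname{bd}\partial_H f(\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}\partial_H f(x).\tag{1}$$
This identity is the tool by which [7] expresses calmness moduli through data at the nominal point. Much of the first-order theory of convex functions is known to persist in Carnot groups [15], and we ask to what extent (1) does.

Our contributions are the following. They concern h-convex functions on groups of any step $\ell$.

- Formula (1) holds if $\bar x$ is approached within $\bar x\cdot V_1$. A larger set of approach works for all $f$ if and only if it is tangent to that plane (Theorem 3.1). A single example, an h-convex homogeneous norm, rules out all other sets.
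- If $\ell\ge2$, the right-hand side of (1) always equals $\partial_Hf(\bar x)$ (Theorem 3.2). Thus the validity of (1) for all $f$ characterizes the abelian groups.
- If $\ell\geq2$, the largest possible Hausdorff dimension of the set where (1) fails is $Q-m$. This is the case $k=m$ of the sharp estimate
$$\dim_{\mathcal H}\{x\mid\dim\partial_Hf(x)\ge k\}\le Q-k,\qquad 1\le k\le m,\tag{2}$$
proved in Theorem 4.2.

The key to (2) is Theorem 4.1. By definition, a horizontal subgradient supports $f$ only on an $m$-dimensional plane. We show that it supports $f$ to first order in every direction of the group.

Formula (1) has been extended to maximal monotone operators on Hilbert spaces [11] and on uniformly convex spaces with uniformly convex dual [17]. Upper limits of subdifferentials of min-max functions are studied in [9]. These works remain in linear spaces.

In $\mathbb R^n$, estimate (2) is classical [1,2]. In the Heisenberg groups it was obtained, in the setting of horizontally monotone maps, in [18], which is the closest antecedent of Sect. 4. We know of no earlier proof for general Carnot groups. There the horizontal planes through two points are typically disjoint once $\dim\mathbb G>2m$, so the two subgradient inequalities cannot be compared directly. Lipschitz continuity yields a cone condition, but this is too weak: already in the first Heisenberg group, curves satisfying such a condition can have dimension greater than $Q-m=2$ [3]. When $\partial_Hf(\bar x)$ is a singleton, Theorem 4.1 follows from the differentiability criterion of Magnani and Scienza [15].

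Section 2 collects the basic tools. Section 3 computes the upper limits, and Sect. 4 measures the exceptional set. Section 5 examines what remains of the calmness formula of [7].

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball of $V_1$, and $B(x,r)$ for closed $d$-balls. For $K\subset V_1$, the boundary $\operatorname{bd}K$, the interior $\operatorname{int}K$ and the distance $\operatorname{dist}(\cdot,K)$ are taken in $V_1$, and $\sigma_K(v):=\sup_{u\in K}\langle u,v\rangle$. Upper limits of sets are understood in the Painlevé–Kuratowski sense.

We use the following standard facts [5,10].

- The distance $d$ is finite and left invariant, induces the usual topology, and has compact closed balls.
- The map $\pi$ is a homomorphism onto $(V_1,+)$. Moreover, $|\pi x-\pi y|\le d(x,y)$, and $d(0,v)=|v|$ for $v\in V_1$.
- The dilations $\delta_rx:=(rx_1,\dots,r^\ell x_\ell)$, $r>0$, are automorphisms. They multiply $d$ by $r$ and Lebesgue measure, which is bi-invariant, by $r^Q$.
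- The sets $\mathbb G_j:=V_j\oplus\cdots\oplus V_\ell$, with $\mathbb G_{\ell+1}:=\{0\}$, are subgroups. The group commutator of an element of $\mathbb G$ and an element of $\mathbb G_j$ lies in $\mathbb G_{j+1}$.

Left translations preserve h-convexity, so we may take $\bar x=0$ in proofs. Since $x\cdot v\cdot(-v)=x$, the definition of $\partial_Hf$ gives, for $v\in V_1$,
$$\langle u,v\rangle\le f(x\cdot v)-f(x)\le\langle q,v\rangle\qquad\text{if } u\in\partial_Hf(x),\ q\in\partial_Hf(x\cdot v).\tag{3}$$

The next proposition is known (see [15] and its references). We include the short proof.

**Proposition 2.1** *Let $f$ be h-convex.*

(i) *The mapping $\partial_Hf$ has nonempty compact convex values and closed graph, and it is bounded on bounded sets.*

(ii) *The function $f$ is Lipschitz on bounded sets. It is Lipschitz on $\mathbb G$ if $\partial_Hf$ is bounded on $\mathbb G$.*

(iii) *For $x\in\mathbb G$ and $v\in V_1$, one has $\lim_{t\downarrow0}\,(f(x\cdot tv)-f(x))/t=\sigma_{\partial_Hf(x)}(v)$.*

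*Proof* Convexity of the values and closedness of the graph are immediate. Every $u\in\partial_Hf(x)$ satisfies $|u|\le\max_{v\in\mathbb B}f(x\cdot v)-f(x)$, which gives boundedness.

To see that the values are nonempty, let $(\varphi_i)$ be smooth nonnegative mollifiers and put $f_i(x):=\int\varphi_i(y)f((-y)\cdot x)\,dy$. These functions are smooth and h-convex, and they converge to $f$ locally uniformly. The gradient at $0$ of $v\mapsto f_i(x\cdot v)$ belongs to $\partial_Hf_i(x)$. These gradients are bounded, and their cluster points lie in $\partial_Hf(x)$.

For (ii), sum (3) along the polygonal paths defining $d$. For (iii), apply (3) to $tv$ and use (i). □

**Lemma 2.1** *Let $\varepsilon>0$, and let $\Phi:\varepsilon\mathbb B\rightrightarrows V_1$ have nonempty convex values and compact graph. If $\langle q,v\rangle\ge0$ whenever $|v|=\varepsilon$ and $q\in\Phi(v)$, then $0\in\Phi(v)$ for some $v\in\varepsilon\mathbb B$.*

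*Proof* Let $D$ be a closed ball containing the range of $\Phi$. By Kakutani's theorem, the mapping $(v,q)\mapsto\big(\arg\min_{\varepsilon\mathbb B}\langle q,\cdot\rangle\big)\times\Phi(v)$ has a fixed point $(v,q)\in\varepsilon\mathbb B\times D$. If $q\ne0$, then $v=-\varepsilon q/|q|$, contrary to the hypothesis. □

The last lemma will be applied both at small and at large scales.

**Lemma 2.2** *Let $f$ be h-convex and $K:=\partial_Hf(0)$. Suppose that $r_i>0$, $z_i\to v\in V_1$, and $u_i\in\partial_Hf(\delta_{r_i}z_i)$ with $u_i\to u$. If $(r_i)$ is bounded, or if $f$ is Lipschitz on $\mathbb G$, then $\langle u,v\rangle\ge\sigma_K(v)$.*

*Proof* In either case, one Lipschitz constant $L$ serves for all the points below. By (3),
$$\begin{aligned}r_i\langle u_i,v\rangle&\ge f(\delta_{r_i}z_i)-f\big(\delta_{r_i}(z_i\cdot(-v))\big)\\&\ge f(r_iv)-f(0)-Lr_i\big(d(z_i,v)+d(z_i\cdot(-v),0)\big).\end{aligned}$$
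Use $f(r_iv)-f(0)\ge r_i\sigma_K(v)$, divide by $r_i$, and pass to the limit. □

## 3 On the boundary of the horizontal subdifferential

We first construct the example which limits every extension of (1). In groups of Heisenberg type, the usual gauge is known to be h-convex [8]. To treat a general group, we borrow from Hebisch and Sikora [12] the device of making the brackets small.

**Proposition 3.1** *On every Carnot group there is an h-convex function $N$, smooth and positive on $\mathbb G\setminus\{0\}$, such that $N(\delta_rx)=rN(x)$ for all $x$ and $r>0$, $N(v)=|v|$ for $v\in V_1$, and*
$$\partial_HN(0)=\mathbb B,\qquad\partial_HN(x)\subset\operatorname{int}\mathbb B\quad\text{for all }x\notin V_1.$$

*Proof* Extend the inner product to $\mathbb G$ so that the layers are orthogonal, and put $\|x\|^2:=\sum_j\theta^{2j-2}|x_j|^2$. Given $\varepsilon\in(0,1)$, to be fixed later in terms of $\ell$, a small enough $\theta>0$ ensures that
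$$\|[x,y]\|\le\varepsilon\|x\|\|y\|\qquad\text{for all }x,y.\tag{4}$$
Define
$$\Psi(r,x):=r+\sum_{j=1}^\ell\frac{\|x_j\|^2}{r^{2j-1}},\qquad N(x):=\frac12\inf_{r>0}\Psi(r,x).$$
For $x\ne0$ we have $\Psi_{rr}>0$, and $\Psi\to+\infty$ as $r\to0$ or $r\to\infty$. Hence the infimum is attained at a unique $r(x)$, which is smooth in $x$ by the implicit function theorem. Both $r(\cdot)$ and $N$ are homogeneous of degree one under dilations. In particular, $N$ is continuous at $0$.

Clearly $N(v)=|v|$ on $V_1$. Thus $\partial_HN(0)=\mathbb B$, and $N$ is convex on horizontal lines through $0$.

Now fix $x\ne0$ and $v\in V_1$, and put $h(t):=2N(x\cdot tv)$. We claim that $h''(0)\ge0$, with strict inequality if $x\notin V_1$ and $v\ne0$. By homogeneity we may assume $r(x)=1$. Then $\sum_j(2j-1)\|x_j\|^2=1$, so $\|x\|\le1$. Write
$$x\cdot tv=x_1+tv+y(t),\qquad y(t)\in\mathbb G_2,$$
and let $y,\dot y,\ddot y$ denote the value and the first two derivatives of $y(\cdot)$ at $0$. Set
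$$a:=\frac{d}{dt}r(x\cdot tv)\Big|_{t=0},\qquad w:=v-ax_1,\qquad M:=|w|+|a|\,\|y\|.$$
Since $\Psi_r(1,x)=0$, differentiating twice gives, with the inner product of $\|\cdot\|$,
$$h''(0)=2|w|^2+\sum_{j\ge2}\Big(2j(2j-1)a^2\|y_j\|^2-4(2j-1)a\langle y_j,\dot y_j\rangle+2\|\dot y_j\|^2+2\langle y_j,\ddot y_j\rangle\Big).$$
As $2|w|^2+12a^2\|y\|^2\ge M^2$, it follows that
$$h''(0)\ge M^2-8\ell M\|\dot y\|-2\|y\|\|\ddot y\|.\tag{5}$$

By the Baker–Campbell–Hausdorff formula, $\dot y$ and $\ddot y$ are finite linear combinations, depending only on $\ell$, of iterated brackets of $x$ and $v$ of length at least two. The vector $v$ occurs once in each term of $\dot y$ and twice in each term of $\ddot y$. Substitute $x=x_1+y$ and $v=ax_1+w$, and expand. Brackets whose entries are all multiples of $x_1$ vanish. Estimating the others by (4) and $\|x_1\|,\|y\|\le1$, we obtain
$$\|\dot y\|\le C\varepsilon M,\qquad\|\ddot y\|\le C\varepsilon\big(|w|^2+|a||w|+a^2\|y\|\big),$$
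where $C$ depends only on $\ell$. In particular, $\|y\|\|\ddot y\|\le C\varepsilon M^2$.

Fix $\varepsilon$ with $(8\ell+2)C\varepsilon\le1/2$. Then (5) gives $h''(0)\ge M^2/2$. If $y\ne0$, the equality $M=0$ forces $a=0$ and $v=0$. This proves the claim, and hence the h-convexity of $N$.

Finally, let $x\notin V_1$ and $|v|=1$. The convex function $t\mapsto N(x\cdot tv)$ has positive second derivative at $0$, and
$$N(x\cdot tv)/t=N((\delta_{1/t}x)\cdot v)\to1\qquad\text{as }t\to+\infty.$$
Its derivative at $0$ is therefore less than $1$. As $v$ is arbitrary, the unique element of $\partial_HN(x)$ has norm less than $1$. □

We call a set $E\subset\mathbb G\setminus\{0\}$ *tangent to $V_1$* if $d(x_i,\pi x_i)/d(0,x_i)\to0$ for every sequence $(x_i)$ in $E$ converging to $0$.

The next two proofs apply a topological existence argument on horizontal planes. Arguments of this kind were used in the Heisenberg group in [4,6].

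**Theorem 3.1** *Let $\bar x\in\mathbb G$ and $V_1\setminus\{0\}\subset E\subset\mathbb G\setminus\{0\}$. The equality*
$$\operatorname{bd}\partial_Hf(\bar x)=\limsup_{x\to0,\ x\in E}\partial_Hf(\bar x\cdot x)\tag{6}$$
*holds for every h-convex $f$ if and only if $E$ is tangent to $V_1$. The inclusion '$\subset$' holds without tangency.*

*Proof* Take $\bar x=0$ and $K:=\partial_Hf(0)$. To prove '$\subset$', let $\bar u\in\operatorname{bd}K$ and $\varepsilon>0$. Choose $w\notin K$ with $|w-\bar u|\le\varepsilon$, and consider $\Phi(v):=\partial_Hf(v)+v-w$ on $\varepsilon\mathbb B$. If $|v|=\varepsilon$ and $q\in\partial_Hf(v)$, then (3) gives
$$\langle q+v-w,v\rangle\ge\langle\bar u-w,v\rangle+\varepsilon^2\ge0.$$
Lemma 2.1 provides $v\in\varepsilon\mathbb B$ with $w-v\in\partial_Hf(v)$. Here $v\ne0$ because $w\notin K$, and $|w-v-\bar u|\le2\varepsilon$. Letting $\varepsilon\downarrow0$ proves the inclusion.

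Suppose that $E$ is tangent to $V_1$. Let $x_i\to0$ in $E$, and let $u_i\in\partial_Hf(x_i)$ converge to $u$. Then $u\in K$. Put $r_i:=d(0,x_i)$. Along a subsequence, $z_i:=\delta_{1/r_i}x_i$ converges, and by tangency its limit is a unit vector $v\in V_1$. Lemma 2.2 gives $\langle u,v\rangle\ge\sigma_K(v)$, so $u\in\operatorname{bd}K$.

If $E$ is not tangent to $V_1$, we can choose $x_i\to0$ in $E$ so that the corresponding $z_i$ converge to some $z\notin V_1$. By homogeneity, $\partial_HN(x_i)=\partial_HN(z_i)$. These singletons converge to $\partial_HN(z)\subset\operatorname{int}\partial_HN(0)$. Hence (6) fails for $f=N$. □

For $\ell=1$, Theorem 3.1 is formula (1). In every other group, unrestricted approach leads to a different identity.

**Theorem 3.2** *Let $\mathbb G$ be nonabelian, $f$ h-convex and $\bar x\in\mathbb G$. Then*
$$\limsup_{x\to\bar x,\ x\ne\bar x}\partial_Hf(x)=\partial_Hf(\bar x).$$
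*Consequently, (1) fails at $\bar x$ if and only if $\operatorname{int}\partial_Hf(\bar x)\ne\emptyset$.*

*Proof* Take $\bar x=0$. By Proposition 2.1(i) and Theorem 3.1, it suffices to show that each $\bar u\in\operatorname{int}\partial_Hf(0)$ belongs to the upper limit. Choose $\rho>0$ with $\bar u+\rho\mathbb B\subset\partial_Hf(0)$, and let $\varepsilon>0$. Then $f(v)-f(0)-\langle\bar u,v\rangle\ge\rho\varepsilon$ for $|v|=\varepsilon$.

Since $\mathbb G_2\ne\{0\}$, continuity provides $z\in\mathbb G_2$ with $0<d(0,z)\le\varepsilon$ and
$$f(z\cdot v)-f(z)-\langle\bar u,v\rangle\ge0\qquad\text{for }|v|=\varepsilon.$$
By (3), Lemma 2.1 applies to $\Phi(v):=\partial_Hf(z\cdot v)-\bar u$. Thus $\bar u\in\partial_Hf(z\cdot v)$ for some $v\in\varepsilon\mathbb B$. We have $d(0,z\cdot v)\le2\varepsilon$, and $z\cdot v\ne0$ because $z\notin V_1$. □

Since $\partial_Hf$ is locally bounded, we obtain the following counterpart of [7, Corollary 3.2].

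**Corollary 3.1** *Under the assumptions of Theorem 3.2,*
$$\liminf_{x\to\bar x,\ x\ne\bar x}\operatorname{dist}(0,\partial_Hf(x))=\operatorname{dist}(0,\partial_Hf(\bar x)).$$

## 4 On the size of the exceptional set

We begin with a rigidity property, which will be applied to limits of rescalings of an h-convex function.

**Proposition 4.1** *Let $F$ be h-convex with $F(0)=0$, and put $K:=\partial_HF(0)$. If $\partial_HF(x)\subset K$ for all $x\in\mathbb G$, then*
$$F(x)\ge\sigma_K(\pi x)\qquad\text{for all }x\in\mathbb G.$$

*Proof* By Proposition 2.1(ii), $F$ is Lipschitz on $\mathbb G$. By (3), $F=\sigma_K$ on $V_1$. The compact convex set $K$ is the closed convex hull of its exposed points (Straszewicz's theorem; see [19, Sect. 18]). It is therefore enough to fix $u\in K$ which is the only maximizer over $K$ of some $\langle\cdot,v\rangle$, and to prove that
$$g(x):=F(x)-\langle u,\pi x\rangle\ge0\qquad\text{for all }x.$$

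By (3), each function $t\mapsto g(x\cdot tv)$ is nonincreasing. Define
$$\psi(x):=\lim_{t\to+\infty}g(x\cdot tv)=\inf_{t\in\mathbb R}g(x\cdot tv)\in[-\infty,+\infty).$$
Then $g\ge\psi$ and $\psi(0)=0$. We shall show that $\psi$ is constant.

First we check that, for fixed $x,y\in\mathbb G$,
$$g(x\cdot tv\cdot y)-g(x\cdot tv)\to0\qquad\text{as }t\to+\infty.\tag{7}$$
For any fixed $y'\in\mathbb G$ we have $\delta_{1/t}(x\cdot tv\cdot y')\to v$. Let $q_t\in\partial_HF(x\cdot tv\cdot y')\subset K$. By Lemma 2.2, every cluster point of $(q_t)$ as $t\to+\infty$ maximizes $\langle\cdot,v\rangle$ over $K$. Hence $q_t\to u$. Now write $y=w_1\cdots w_p$ with $w_i\in V_1$, and let $y'$ run through the partial products, including the empty one. By (3), the increment of $g$ along each of the $p$ factors tends to $0$. This proves (7).

Next we prove, by downward induction on $j$, that
$$\psi(x\cdot y)=\psi(x)\qquad\text{for all }x\in\mathbb G,\ y\in\mathbb G_j.\tag{8}$$
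This is trivial for $j=\ell+1$. Assume it for $j+1$, and let $y\in\mathbb G_j$. For each $t$,
$$tv\cdot y=y\cdot c_t\cdot tv,\qquad\text{where }c_t:=(-y)\cdot tv\cdot y\cdot(-tv)\in\mathbb G_{j+1}.$$
The elements $c_t$ may be unbounded, but the induction hypothesis applies to each of them. Thus
$$\psi(x\cdot y)=\psi(x\cdot y\cdot c_t)\le g(x\cdot y\cdot c_t\cdot tv)=g(x\cdot tv\cdot y).$$
Letting $t\to+\infty$ and using (7), we get $\psi(x\cdot y)\le\psi(x)$. Replacing $(x,y)$ by $(x\cdot y,-y)$ gives the reverse inequality.

The case $j=1$ of (8) yields $\psi\equiv0$, and so $g\ge0$. □

**Theorem 4.1** *Let $f$ be h-convex, $\bar x\in\mathbb G$ and $K:=\partial_Hf(\bar x)$. For every $\eta>0$ there is $\tau>0$ such that*
$$f(x)\ge f(\bar x)+\sigma_K(\pi x-\pi\bar x)-\eta\,d(\bar x,x)\qquad\text{for all }x\in B(\bar x,\tau).$$

*Proof* Assume $\bar x=0$ and $f(0)=0$. If the statement fails for some $\eta$, there are $r_i\downarrow0$ and points $z_i$ with $d(0,z_i)=1$ such that the functions $F_i(x):=f(\delta_{r_i}x)/r_i$ satisfy
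$$F_i(z_i)<\sigma_K(\pi z_i)-\eta.$$
The $F_i$ vanish at $0$ and are uniformly Lipschitz on each bounded set. After passing to a subsequence, $z_i\to z$ and, by the Arzelà–Ascoli theorem, $F_i\to F$ locally uniformly. The limit $F$ is h-convex, $F(0)=0$, and
$$F(z)\le\sigma_K(\pi z)-\eta.\tag{9}$$

Since $F_i\ge\sigma_K$ on $V_1$, we have $K\subset\partial_HF(0)$. Given $x\in\mathbb G$ and $v\in V_1$, choose $q_i\in\partial_Hf(\delta_{r_i}(x\cdot v))$. By (3),
$$F_i(x\cdot v)-F_i(x)\le\langle q_i,v\rangle.$$
The sequence $(q_i)$ is bounded and its cluster points lie in $K$. Hence $F(x\cdot v)-F(x)\le\sigma_K(v)$ for all $v$, which implies $\partial_HF(x)\subset K$. Proposition 4.1 now contradicts (9). □

In the abelian case the error term is unnecessary. In every other group it admits no rate.

*Example 4.1* Let $\mathbb G$ be nonabelian, and let $\omega$ be a positive function with $\omega(r)\to0$ as $r\downarrow0$. Choose $z\in\mathbb G_2$ with $d(0,z)=1$, and a smooth $\chi\ge0$ with compact support in $\mathbb G\setminus V_1$ and $\chi(z)>0$.

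The second derivative of $(1+|\pi x|^2)^{1/2}$ along horizontal lines of unit speed is at least $(1+|\pi x|^2)^{-3/2}$. Therefore, after multiplying $\chi$ by a small positive constant,
$$\varphi(x):=(1+|\pi x|^2)^{1/2}-1-\chi(x)$$
is h-convex. Also, $|\varphi(x)|\le Cd(0,x)$ for some $C$. Pick $r_i\downarrow0$ with $\omega(r_i)\le4^{-i}$, and set
$$f(x):=|\pi x|+\sum_{i\ge1}2^{-i}r_i\,\varphi(\delta_{1/r_i}x).$$
The series converges locally uniformly, so $f$ is h-convex. Moreover, $f(0)=0$ and $\mathbb B\subset\partial_Hf(0)$. On $\mathbb G_2$, where $\pi$ vanishes, all terms are nonpositive. Hence
$$\frac{f(\delta_{r_i}z)}{r_i\,\omega(r_i)}\le-2^{i}\chi(z)\to-\infty.$$
Thus the error in Theorem 4.1 need not be $O(r\,\omega(r))$, where $r=d(\bar x,x)$.

We can now prove (2). Put
$$\Sigma_k(f):=\{x\in\mathbb G\mid\dim\partial_Hf(x)\ge k\},$$
where $\dim$ is the affine dimension. The covering step below follows the familiar scheme for sets that are flat at all scales (compare [16]).

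**Theorem 4.2** *Let $\mathbb G$ be a Carnot group and $1\le k\le m$. Then*
$$\max_{f\ \text{h-convex}}\dim_{\mathcal H}\Sigma_k(f)=Q-k.$$
*In particular, if $\mathbb G$ is nonabelian, the set where (1) fails has Hausdorff dimension at most $Q-m$, and this value is attained.*

*Proof* Let $P_W$ denote the orthogonal projection of $V_1$ onto a subspace $W$. Fix an h-convex $f$ and $\varepsilon\in(0,1)$.

We first cover $\Sigma_k(f)$ by countably many flat sets. Let $u$ range over a countable dense subset of $V_1$, let $W$ range over a countable dense family of $k$-dimensional subspaces of $V_1$, and let $\rho,\tau$ be positive rationals. Define $S(u,W,\rho,\tau)$ as the set of points $x$ such that
$$f(y)\ge f(x)+\langle u,\pi y-\pi x\rangle+\rho\,|P_W(\pi y-\pi x)|-\varepsilon\rho\,d(x,y)\quad\text{for all }y\in B(x,\tau).\tag{10}$$

These sets cover $\Sigma_k(f)$. Indeed, if $x\in\Sigma_k(f)$, then $\partial_Hf(x)$ contains a disc $u_0+\rho(\mathbb B\cap W_0)$, with $\dim W_0=k$ and $\rho>0$ rational. Apply Theorem 4.1 with $\eta=\varepsilon\rho/3$, and choose $u$ and $W$ with $|u-u_0|\le\varepsilon\rho/3$ and with $P_W-P_{W_0}$ of operator norm at most $\varepsilon/3$. Since $|\pi y-\pi x|\le d(x,y)$, this gives (10) for some rational $\tau$.

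Split each $S(u,W,\rho,\tau)$ into countably many pieces of diameter at most $\tau$, and let $A$ be one of them. Adding (10) to the same inequality with $x$ and $y$ interchanged, we find that
$$|P_W(\pi y-\pi x)|\le\varepsilon\,d(x,y)\qquad\text{for all }x,y\in A.\tag{11}$$

Let $x\in A$ and $r>0$. Consider a subset of $A\cap B(x,r)$ whose points are at mutual distances greater than $\varepsilon r$. The balls of radius $\varepsilon r/2$ centered at these points are disjoint, and by (11) they lie in
$$\{y\in B(x,2r)\mid|P_W(\pi y-\pi x)|\le2\varepsilon r\}.$$
By translation, dilation and Fubini's theorem, this set has measure at most $C_1\varepsilon^kr^Q$. Each of the small balls has measure $C_2(\varepsilon r)^Q$. So there are at most $C\varepsilon^{k-Q}$ points, where $C\ge1$ depends only on $(\mathbb G,d)$.

Taking a maximal such subset, we cover $A\cap B(x,r)$ by at most $C\varepsilon^{k-Q}$ balls of radius $\varepsilon r$ centered in $A$. By iteration, for every $i$ the set $A$ is covered by at most $(C\varepsilon^{k-Q})^i$ balls of radius $\varepsilon^i\tau$. Therefore
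$$\dim_{\mathcal H}A\le Q-k+\frac{\log C}{\log(1/\varepsilon)}.$$
The same bound holds for $\Sigma_k(f)$, which is covered by countably many such pieces. Letting $\varepsilon\downarrow0$ gives (2).

For sharpness, take $f(x):=|P_W\pi x|$ with $\dim W=k$. Then $\Sigma_k(f)$ is the subgroup $H:=\{x\mid P_W\pi x=0\}$. Lebesgue measure on $H$ is invariant under left translations of $H$, and $\delta_r$ multiplies it by $r^{Q-k}$. It thus gives mass $cr^{Q-k}$, with $c>0$ fixed, to each ball of radius $r$ centered in $H$. The mass distribution principle yields $\dim_{\mathcal H}H\ge Q-k$.

The last assertion is the case $k=m$, by Theorem 3.2. □

*Remark 4.1* In $\mathbb R^n$, the set $\Sigma_k(f)$ even has $\sigma$-finite $(n-k)$-dimensional Hausdorff measure [1]. Our argument does not decide whether the analogous refinement holds in every Carnot group.

## 5 Calmness moduli of feasible set mappings

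Let $T$ be a compact Hausdorff space, and let $(t,x)\mapsto f_t(x)$ be continuous on $T\times\mathbb G$, with each $f_t$ h-convex. For $b\in C(T,\mathbb R)$, put
$$\mathcal F(b):=\{x\in\mathbb G\mid f_t(x)\le b_t,\ t\in T\}.$$
Assume that $\mathcal F(\bar b)=\{\bar x\}$. The *calmness modulus* $\operatorname{clm}\mathcal F(\bar b,\bar x)$ is the infimum of those $\kappa\ge0$ for which $d(x,\bar x)\le\kappa\|b-\bar b\|_\infty$ whenever $x\in\mathcal F(b)$ and $(b,x)$ is close enough to $(\bar b,\bar x)$.

The function $s(x):=\max_{t\in T}(f_t(x)-\bar b_t)$ is h-convex, vanishes at $\bar x$ and is positive elsewhere. Its value at $x$ is the size of the smallest perturbation making $x$ feasible. Hence
$$\operatorname{clm}\mathcal F(\bar b,\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}\frac{d(x,\bar x)}{s(x)}.\tag{12}$$
Set
$$\alpha:=\liminf_{x\to\bar x,\ x\ne\bar x}\operatorname{dist}(0,\partial_Hs(x)),\qquad\beta:=\operatorname{dist}(0,\operatorname{bd}\partial_Hs(\bar x)).$$

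In the abelian case, [13, Theorem 1] and (1) give $\operatorname{clm}\mathcal F(\bar b,\bar x)=1/\alpha=1/\beta$, with $1/0:=+\infty$. This is the argument of [7, Proposition 4.1], where an additional factor accounts for left-hand-side perturbations. In a nonabelian group both expressions for the modulus can fail. For calm systems, however, $1/\beta$ still measures the horizontal displacement exactly.

**Theorem 5.1** *Let $\mathbb G$ be nonabelian and $\mathcal F(\bar b)=\{\bar x\}$.*

(i) *One always has $\alpha=0$ and $\operatorname{clm}\mathcal F(\bar b,\bar x)\ge1/\beta$.*

(ii) *Among systems with a single constraint and $\partial_Hs(\bar x)=\mathbb B$, the modulus takes arbitrarily large finite values, as well as the value $+\infty$.*

(iii) *If the modulus is finite, then*
$$\limsup_{x\to\bar x,\ x\ne\bar x}\frac{|\pi x-\pi\bar x|}{s(x)}=\frac1\beta.$$

*Proof* Take $\bar x=0$ and $K:=\partial_Hs(0)$. Since $0\in K$, we have $\beta=\min_{|v|=1}\sigma_K(v)$. Let $v$ attain this minimum. By Proposition 2.1(iii),
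$$s(rv)/r\to\beta\qquad\text{as }r\downarrow0.\tag{13}$$

(i) Corollary 3.1 gives $\alpha=0$. The inequality follows from (12) and (13).

(ii) For $\lambda\in(0,1]$, let $s(x):=(1-\lambda)|\pi x|+\lambda N(x)$. Then $K=\mathbb B$. The modulus is finite, because $d(0,\cdot)/N$ is bounded by homogeneity and compactness. Evaluating (12) along $\delta_rz$, with $z\in\mathbb G_2\setminus\{0\}$, shows that the modulus is at least $d(0,z)/(\lambda N(z))$, which is unbounded as $\lambda\downarrow0$. For the h-convex function $s(x):=|\pi x|+N(x)^2$ we again have $K=\mathbb B$, and the same points give the value $+\infty$.

(iii) By (i), $\beta>0$. The inequality '$\ge$' follows from (13). For the converse, fix $\kappa>\operatorname{clm}\mathcal F(\bar b,0)$ and $\eta>0$. For $x$ near $0$, Theorem 4.1 and (12) give
$$\beta|\pi x|\le\sigma_K(\pi x)\le s(x)+\eta\,d(0,x)\le(1+\eta\kappa)\,s(x).$$
Take the upper limit and let $\eta\downarrow0$. □

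*Remark 5.1* The finiteness assumption in (iii) cannot be dropped. In the first Heisenberg group, with coordinates $(\xi_1,\xi_2,\zeta)$ and $V_1=\{\zeta=0\}$, the maps $t\mapsto x\cdot tv$ are affine. Hence
$$s:=\big((\xi_1-\zeta)^2+\xi_2^2\big)^{1/2}+\zeta^2$$
is h-convex. It vanishes only at $0$ and has $\beta=1$, whereas $|\pi x|/s(x)=1/r$ at $x=(r,0,r)$, $r>0$.
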